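# The market maker's loss in inconspicuous equilibria of the Gaussian Kyle model with imperfect information and risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the expected loss of the market maker can be in the Gaussian Kyle model of Chhaibi, Ekren and Noh. Over inconspicuous equilibria with a linear pricing rule and possibly nonlinear strategies, the loss fills a nondegenerate interval, which we determine by solving a variational problem. When the residual risk is small, the lower end is not attained, and coming within $\delta$ of it takes an expected trading volume of order $\delta^{-1/2}$. To first order in the residual risk, the same two bounds hold for inconspicuous equilibria with arbitrary path-dependent pricing rules.

**Contents.** 1. Introduction · 2. Model · 3. Main result · 4. Necessary and sufficient conditions for linear pricing rules · 5. The variational problem · 6. Proofs

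## 1. Introduction

In the model of Kyle [Kyl85], an informed trader hides her orders among those of noise traders, and a market maker prices the asset from the total order flow. The noise traders pay for her profit and the market maker breaks even. This remains true for general distributions [Bac92], for information arriving over time [BP98], and for a risk-averse informed trader who knows the terminal value [Bar02, Cho03, BE23].

Chhaibi, Ekren and Noh [CEN25] let a trader with risk aversion $\gamma$ observe the value up to a Gaussian error of variance $\varepsilon$. As in [BCDF+18, CENV22], the price is the conditional expectation of her terminal marginal valuation. They construct an equilibrium with a linear pricing rule that is inconspicuous, so that the order flow is a Brownian motion. They conclude that the market maker loses money and needs a subsidy. This leaves open how much of the subsidy is forced by the model and how much is due to the choice of equilibrium.

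In this paper, we find the sharp lower and upper bounds on the loss over all inconspicuous equilibria with a linear pricing rule. These equilibria have the same law of prices, the same utility for the informed trader and the same expected cost for the noise traders. Their losses nevertheless fill an interval. For small $\varepsilon$ its lower end is not attained, and the best equilibria with expected volume at most $V$ miss it by an amount of order $V^{-2}$.

We then show that, to first order in $\varepsilon$, inconspicuous equilibria with nonlinear or path-dependent pricing rules obey the same bounds. For example, let $\varepsilon$ and then the variance of the trader's endowment tend to zero. In this limit, the loss in every inconspicuous equilibrium lies between $2-\pi^2/6\approx0.355$ and $\pi^2/6$ times the loss in the equilibrium of [CEN25], and neither constant can be improved. If the endowment variance exceeds an explicit threshold and $\varepsilon$ is small, some equilibrium needs no subsidy.

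The comparison requires two corrections to [CEN25], given in Section 3.3. The loss formula there omits a term, and the construction fails for some parameters when $\gamma^2\varepsilon\sigma^2T>1$, where $\sigma^2T$ is the variance of the total noise demand. We do not treat equilibria that are not inconspicuous. We also do not know whether our bounds hold for nonlinear rules at fixed $\varepsilon$.

The indifference of the informed trader among many strategies goes back to [Bac92], and linear drifts that keep the order flow Brownian were studied in [FWY99]. Here the choice among such strategies changes the market maker's profit. We use the state variable and the change of measure of [Cho03, BE23, CEN25]. For nonlinear rules, we combine a duality argument in the spirit of [BCEL21] with Girsanov deviations. Such deviations are also used in [QZ25], which studies the set of values of a risk-neutral insider. A variational problem over posterior covariances appears in [ENV26], where it determines the pricing rule. In our problem the rule is already determined, and positivity of the covariance is a running constraint. A different subsidy, caused by noisy observation of the order flow, is computed in [Nak26].

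Section 2 describes the model and Section 3 states the results. Section 4 reduces equilibria with a linear rule to a deterministic problem, which is solved in Section 5. The remaining proofs are in Section 6.

### 1.1. Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(0,T)$. For processes, angle brackets denote quadratic covariation. Integrals without limits are over $[0,T]$, and $\mathcal E$ is the stochastic exponential. A process $\zeta$ is *sub-Gaussian* if $\sup_t\mathbb E[e^{c\zeta_t^2}]\le C$ for some $c,C>0$. This property is preserved by sums and by conditional expectations.

## 2. Model

Let $Z$ be a standard Brownian motion on $[0,T]$, representing the demand of the noise traders. Let $\Xi,\beta,G$ be centered Gaussian variables with variances $\sigma_\Xi^2,\sigma_\beta^2,\varepsilon>0$. All four are independent. The asset pays $V_f=\Xi-G$ at time $T$.

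The informed trader has constant absolute risk aversion $\gamma>0$, initial position $\beta$ and cumulative demand $X$. Her information is the augmented filtration $\mathcal F$ generated by $(\Xi,\beta,Z)$. The market maker observes $Y=X+Z$, which generates the filtration $\mathcal F^Y$. We set
$$\kappa=\gamma\varepsilon,\qquad S=\Xi-\kappa\beta .$$
The general means and noise volatility $\sigma$ of [CEN25] reduce to this case by adding a constant to the price and replacing $T$ with $\sigma^2T$.

### 2.1. Statement of the problem

**Definition 2.1.** A *pricing rule* is a Borel non-anticipative map $\mathbf P:C[0,T]\to C[0,T]$ that sends semimartingales to semimartingales. It is *linear* if $\mathbf P_t(Y)=P_0+\int_0^t\lambda\,dY$ for a constant $P_0$ and a positive function $\lambda\in C^1[0,T]$.

A continuous $\mathcal F$-semimartingale $X$ with $X_0=0$ is *admissible* if $\mathcal E(-\gamma\int_0^\cdot P\,dZ)$ is a martingale, where $P=\mathbf P(X+Z)$.

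In [CEN25] this martingale property is imposed through Novikov's condition; see Remark 3.3(iii).

The trader's wealth is $(X_T+\beta)V_f-\int P\,dX-\langle X,P\rangle_T$. After integrating out $G$, maximizing her expected utility amounts to maximizing
$$J(X)=-\frac1\gamma\log\mathbb E[e^{-\gamma W}|\mathcal F_0],\qquad W=SX_T-\frac\kappa2X_T^2-\int P\,dX-\langle X,P\rangle_T .$$

**Definition 2.2.** A pair $(X,\mathbf P)$ with $X$ admissible is an *equilibrium* if:

1. $J(X)\ge J(X')$ a.s. for every admissible $X'$;
2. $P_t=\mathbb E[\Xi-\kappa(X_T+\beta)\,|\,\mathcal F^Y_t]$ for all $t$.

A strategy, or an equilibrium, is *inconspicuous* if $X$ has finite variation and $Y$ is a standard Brownian motion in $\mathcal F^Y$.

We study the expected loss of the market maker and the expected volume of the informed trader,
$$L=\mathbb E\Big[Y_T(V_f-P_T)+\int Y\,dP\Big],\qquad \mathrm{Vol}=\mathbb E\int|dX| .$$
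In an inconspicuous equilibrium, $P$ is a sub-Gaussian $\mathcal F^Y$-martingale. Condition 2 therefore gives
$$L=\mathbb E[Y_T(\Xi-P_T)]=\kappa\big(T-\mathbb E[Y_T(Z_T-\beta)]\big)=\frac\kappa2\big(\mathbb E[(X_T+\beta)^2]-\sigma_\beta^2\big).\tag{2.1}$$
Thus the market maker pays exactly for the increase in the trader's expected cost of bearing the residual risk.

## 3. Main result

For $\Lambda\in(0,1/(\gamma T))$, define
$$p_t=\frac1{\Lambda^{-1}-\gamma(T-t)},\qquad h=p+\kappa,\qquad \ell^\pm=h\pm\kappa,\qquad \Sigma_t=\int_t^T\ell_u^+\ell_u^-\,du .$$
As $\Lambda$ increases, $\Sigma_0$ increases from $0$ to $\infty$. We fix $\Lambda$ by
$$\Sigma_0=\sigma_\Xi^2+\kappa^2\sigma_\beta^2,\tag{3.1}$$
which is the equation of [CEN25, Lemma 3.1]. These definitions extend continuously to $\varepsilon=0$. Note that $p'=-\gamma p^2$ and that $\Sigma_t$ is comparable to $T-t$.

For $\phi\in L^2$ and $t<T$, let
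$$K_t(\phi)=\int_t^Th\phi\,du,\qquad y_t(\phi)=\frac{K_t(\phi)}{\Sigma_t},\qquad \mathcal Q_t(\phi)=\int_0^t\phi^2du+\frac{K_t(\phi)^2}{\Sigma_t}.$$
By Cauchy–Schwarz, the quadratic forms $\mathcal Q_t$ are uniformly bounded, and $\mathcal Q_t(\phi)\to\mathcal Q_T(\phi):=\|\phi\|^2$ as $t\to T$. Differentiation gives
$$\frac{d}{dt}\mathcal Q_t(\phi)=(\phi-\ell^-y)(\phi-\ell^+y).\tag{3.2}$$
The function $\phi$ will be the covariance between the signal $\Xi$ and the trading rate.

### 3.1. Linear pricing rules

Define
$$\mathcal C=\{\phi\in L^2:\ K_0(\phi)=\sigma_\Xi^2,\ \ \mathcal Q_t(\phi)\le\sigma_\Xi^2\text{ for all }t\},\qquad \sigma_*=\frac{\langle h,p-\Lambda\rangle}{\|p-\Lambda\|},$$
and write $k(\phi)=K_0(\phi)/\|\phi\|$. For either sign and $\tau\in[0,T)$, let
$$\pi^\pm_t=\int_t^T\frac{\gamma p_u^2}{h_u^2}\exp\Big(-\int_t^u\frac{h\ell^\pm}{\Sigma}\Big)du,\qquad c^\pm=\frac1h\pm\frac{\ell^\pm\pi^\pm}{\kappa},$$
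$$\phi^{\pm,\tau}_t=\begin{cases}c^\pm_\tau h_t-1,&t\le\tau,\\[1mm] (c^\pm_\tau h_\tau-1)\dfrac{\ell^\pm_t}{\ell^\pm_\tau}\exp\Big(\mp\kappa\displaystyle\int_\tau^t\frac{\ell^\pm}{\Sigma}\Big),&t\ge\tau .\end{cases}$$

**Lemma 3.1.** *The functional $\int\phi\,dt$ has a unique minimizer $\underline\phi$ and a unique maximizer $\overline\phi$ on $\mathcal C$. Both have norm $\sigma_\Xi$ and are continuous on $[0,T)$.*

1. *$\overline\phi$ is a negative multiple of $\phi^{-,\tau}$, where $\tau>0$ solves $k(\phi^{-,\tau})=-\sigma_\Xi$.*
2. *Let $\kappa\le\Lambda$. If $\pm(\sigma_\Xi-\sigma_*)>0$, then $\underline\phi$ is a positive multiple of $\phi^{\pm,\tau}$, where $\tau>0$ solves $k(\phi^{\pm,\tau})=\sigma_\Xi$. If $\sigma_\Xi=\sigma_*$, it is a positive multiple of $p-\Lambda$.*
3. *Let $\kappa>\Lambda$. Then $\underline\phi$ has at most four pieces, constructed in Proposition 5.4. On each piece it is an affine function of $p$, or equals $\ell^-y$ or $\ell^+y$.*

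We set $\underline L=\int(\underline\phi-p)\,dt$ and $\overline L=\int(\overline\phi-p)\,dt$.

**Theorem 3.2 (Range of the loss).** *Consider all inconspicuous equilibria with a linear pricing rule.*

1. *In each of them, $P_t=\int_0^tp\,dY$ and $P_T=\Xi-\kappa(X_T+\beta)$. They all give the same conditional expected utility to the informed trader and the same expected cost $\int p\,dt$ to the noise traders.*
2. *We have $\underline L<\overline L$, and the set of their losses is $(\underline L,\overline L]$ or $[\underline L,\overline L]$.*
3. *If $\kappa\le\Lambda$ and $\sigma_\Xi<\sigma_*$, then $\underline L$ is attained.*
4. *Suppose that $\kappa\le\Lambda$ and $\sigma_\Xi>\sigma_*$, which holds for all small $\varepsilon$ when the other parameters are fixed. Then $\underline L$ is not attained. Moreover, there is $C>0$, depending on the parameters, such that for all large $V$,*
$$\frac1{CV^2}\le\inf\{L:\mathrm{Vol}\le V\}-\underline L\le\frac C{V^2}.$$

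**Remark 3.3.** (i) By (2.1) and part 1, $\mathbb E[(\Xi-P_T)^2]=2\kappa L+\kappa^2\sigma_\beta^2$. The theorem therefore also gives sharp bounds on the error of the closing price.

(ii) Where $\phi=\ell^-y$, the trader follows Kyle's usual feedback rule. Where $\phi=\ell^+y$, she would have to offset every noise order twice over, so that the martingale part of $Y$ becomes $-Z$. A strategy of finite variation can only approximate this. The resulting trade-off between tracking error and volume is familiar from follower problems [BSW80].

(iii) All these equilibria have the same price law. When that law satisfies the Novikov condition of [CEN25], they are all equilibria under the admissibility condition used there.

### 3.2. Arbitrary pricing rules

Let $a\in(0,1)$ solve $a^2/(1-a)=\gamma^2\sigma_\Xi^2T$, and set
$$g_t=\sum_{j\ge1}\frac{a^j(1-t/T)^j}{j+1}.$$
This function decreases strictly to $g_T=0$. Define $g_*\in(0,g_0)$ and $\Theta$ by
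$$\int\Big(\frac{g_t^2}{g_*^2}-1\Big)_+dt=\sigma_\beta^2,\qquad \Theta=\int g_t\max\Big(1,\frac{g_t}{g_*}\Big)dt .$$

**Theorem 3.4 (First-order bounds).** *Fix $\gamma,T,\sigma_\Xi,\sigma_\beta>0$. Taking the infimum and supremum over all inconspicuous equilibria, with arbitrary pricing rules,*
$$\lim_{\varepsilon\downarrow0}\frac{\inf L}{\gamma\varepsilon}=T-\Theta,\qquad \lim_{\varepsilon\downarrow0}\frac{\sup L}{\gamma\varepsilon}=T+\Theta .$$
*These are also the limits of $\underline L/(\gamma\varepsilon)$ and $\overline L/(\gamma\varepsilon)$.*

**Remark 3.5.** (i) As $\sigma_\beta\downarrow0$,
$$\frac\Theta T\to\sum_{j\ge1}\frac{a^j}{(j+1)^2}<\frac{\pi^2}6-1,$$
and this bound is approached as $a\uparrow1$. By (3.4) below, the equilibrium of [CEN25] has $L/(\gamma\varepsilon)\to T$. This gives the constants $2-\pi^2/6$ and $\pi^2/6$ of the introduction.

(ii) $\Theta$ is continuous, strictly increasing and unbounded in $\sigma_\beta$, so $\Theta=T$ for exactly one value of $\sigma_\beta$. Below this value, every inconspicuous equilibrium has $L>0$ when $\varepsilon$ is small. Above it, Theorem 3.2(2) provides an equilibrium with $L=0$ when $\varepsilon$ is small.

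### 3.3. The equilibrium of Chhaibi, Ekren and Noh

**Proposition 3.6.** *The covariance matrix in [CEN25, (3.3)] is positive definite at $t<T$ if and only if*
$$\frac{\kappa^2(T-t)^2}{\Sigma_t}<t+\sigma_\beta^2+\frac{\kappa^2(T+\sigma_\beta^2)^2}{\sigma_\Xi^2}.\tag{3.3}$$

1. *If $\gamma^2\varepsilon T\le1$, then (3.3) holds for all $t<T$. The strategy of [CEN25] gives an equilibrium whose loss is*
$$L^\circ=\kappa T-\kappa^2(T+\sigma_\beta^2)\frac{\int h\,dt}{\|h\|^2}\in(\underline L,\overline L).\tag{3.4}$$
2. *If $\gamma^2\varepsilon T>1$, $\sigma_\Xi$ is large and $\sigma_\beta$ is small, the matrix is singular at some $t<T$.*
3. *If $\sigma_\Xi$ is small and the other parameters are fixed, then $\overline L<0$.*

**Remark 3.7.** Part 2 shows that [CEN25, Lemma 3.3] needs a restriction on the parameters. Equilibria in the sense of Definition 2.2 still exist, by Theorem 3.2. Formula (3.4) differs from [CEN25, (3.14)], whose derivation drops the integral term of [CEN25, (3.8)]. By part 3, the market maker can also make a profit.

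## 4. Necessary and sufficient conditions for linear pricing rules

We use the following form of Novikov's criterion.

**Lemma 4.1.** *If $\zeta$ is progressive and sub-Gaussian, then $\mathcal E(\int_0^\cdot\zeta\,dZ)$ is a martingale. For given constants $c,C$, the terminal values of these martingales are uniformly integrable.*

*Proof.* Take a partition of mesh at most $c/6$, and let $M_j$ be the stochastic exponential over its $j$-th interval. By Jensen's inequality, $\mathbb E\exp(6\int_{t_{j-1}}^{t_j}\zeta^2)\le C$. Hence $M_j$ has conditional mean one, and $\mathbb E M_j^2\le C^{1/2}$ by Cauchy–Schwarz. For $U=M_1\cdots M_{j-1}$, an event $E$ and $n>0$,
$$\mathbb E[UM_j\mathbf 1_E]\le\mathbb E[U\mathbf 1_{U>n}]+nC^{1/4}\mathbb P(E)^{1/2}.$$
Uniform integrability follows by induction on $j$. ∎

**Proposition 4.2.** *Let $\mathbf P$ be linear and $X$ inconspicuous. Then $(X,\mathbf P)$ is an equilibrium if and only if $P_0=0$, $\lambda=p$ and*
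$$S+\kappa Z_T=\int h\,dY.\tag{4.1}$$
*In that case $J(X)=S^2/(2h_0)+\int p^2/(2h)\,dt$.*

*Proof.* *Step 1: Decomposition of the utility.* For any strategy, let $D=S-\kappa X-P$ and $x=\lambda/(\lambda+\kappa)$. Then
$$dD=-(\lambda+\kappa)dX-\lambda\,dZ,\qquad W=\int D\,dX-\frac\kappa2\langle X\rangle_T-\langle X,P\rangle_T.$$
Itô's formula for $D^2/(2(\lambda+\kappa))$ gives
$$e^{-\gamma W}=e^{-\gamma J^*}M_T\,e^{\gamma\Delta/2},\qquad M=\mathcal E\Big(\gamma\int_0^\cdot xD\,dZ\Big),\tag{4.2}$$
where, with $\nu=(\lambda'+\gamma\lambda^2)/(\lambda+\kappa)^2$,
$$J^*=\frac{D_0^2}{2(\lambda_0+\kappa)}+\int\frac{\lambda^2\,dt}{2(\lambda+\kappa)},\qquad \Delta=\frac{D_T^2}{\lambda_T+\kappa}+\int\lambda\,d\langle X\rangle+\int\nu D^2dt .$$

*Step 2: Necessity.* Fix $f\in C^1[0,T]$ with $f_0=f_T=0$. Consider the deviation with trading rate $\theta$ given by
$$(\lambda+\kappa)\theta=n(D-f)-f'-\gamma\lambda xD .$$
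Its price and its process $D$ are Gaussian. By Lemma 4.1 it is admissible and $M$ is a martingale.

Under $M_T\cdot\mathbb P$, Girsanov's theorem gives $D_t=f_t+D_0e^{-nt}+O^n_t$. Here $O^n$ is centered Gaussian, independent of $\mathcal F_0$, with variance $O(1/n)$ uniformly in $t$. Thus, given $\mathcal F_0$, we have $\Delta\to\int\nu f^2$ in probability, and each exponential moment of $\Delta$ is bounded for large $n$. Optimality of $X$ and (4.2) yield
$$J(X)\ge J^*-\frac12\int\nu f^2dt.$$
Since $J(X)<\infty$, this forces $\nu\ge0$. Taking $f=0$ gives $J(X)\ge J^*$.

For $X$ itself, $D$ is sub-Gaussian, so $M$ is a martingale. Since $\Delta\ge0$, (4.2) now forces $\Delta=0$ a.s. The process $D$ has quadratic variation $\int_0^\cdot\lambda^2dt$ and cannot vanish on an interval. Hence $\nu=0$ and $D_T=0$, that is,
$$\lambda'=-\gamma\lambda^2,\qquad S+\kappa Z_T=P_0+\int(\lambda+\kappa)\,dY.$$
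Comparing means and variances gives $P_0=0$ and (3.1). Therefore $\lambda=p$.

*Step 3: Sufficiency.* Let $\lambda=p$ and take any admissible strategy. Under $\mathbb Q=\mathcal E(-\gamma\int_0^\cdot P\,dZ)_T\cdot\mathbb P$, the process $Z^{\mathbb Q}=Z+\gamma\int_0^\cdot P\,dt$ is a Brownian motion. Since $x'=-\gamma\kappa x^2$, the process $m=P+xD$ satisfies
$$dm=\kappa x\,(dZ^{\mathbb Q}-\gamma m\,dt),\qquad m_0=x_0S.$$
It is therefore Gaussian under $\mathbb Q$. Moreover,
$$M_T=\frac{d\mathbb Q}{d\mathbb P}\,\mathcal E\Big(\gamma\int_0^\cdot m\,dZ^{\mathbb Q}\Big)_T.$$
Lemma 4.1 under $\mathbb Q$ gives $\mathbb E[M_T|\mathcal F_0]=1$. By (4.2), every admissible strategy has $J\le J^*$.

An inconspicuous $X$ satisfying (4.1) has a Gaussian price, so it is admissible. It has $\Delta=0$, so it is optimal. Its price is an $\mathcal F^Y$-martingale ending at $S-\kappa X_T$, which is condition 2 of Definition 2.2. ∎

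From now on, $D_t=S+\kappa Z_t-\int_0^th\,dY$, and for $f\in L^2$ we write
$$\Pi_t(f)=\int_0^tf\,dY+y_t(f)D_t .$$
The *profile* of an inconspicuous strategy is the unique $\phi\in L^2$ such that $\mathbb E[\Xi\int f\,dY]=\langle\phi,f\rangle$ for all $f\in L^2$.

**Proposition 4.3.** *An inconspicuous equilibrium with a linear rule and profile $\phi$ satisfies $\phi\in\mathcal C$ and $L=\int(\phi-p)\,dt$. For all $f\in L^2$ and $t<T$,*
$$\mathbb E[(\Xi-\Pi_t(f))^2]=\sigma_\Xi^2-\mathcal Q_t(\phi)+\mathcal Q_t(\phi-f).\tag{4.3}$$

*Proof.* By (4.1), $\int_t^Th\,dY=D_t+\kappa(Z_T-Z_t)$, and the last term is independent of $\mathcal F_t$. Hence
$$\mathbb E[D_t^2]=\Sigma_t,\qquad \mathbb E[\Xi D_t]=K_t(\phi),\qquad \mathbb E[D_t|\mathcal F_t^Y]=0.$$
Expanding the square gives (4.3). The choice $f=\phi$ yields $\mathcal Q_t(\phi)\le\sigma_\Xi^2$, and $K_0(\phi)=\mathbb E[\Xi S]=\sigma_\Xi^2$. The formula for $L$ follows from (2.1). ∎

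**Proposition 4.4.** *Let $\phi\in\mathcal C$ be continuous on $[0,T)$, and set $e_t=\sigma_\Xi^2-\mathcal Q_t(\phi)$. Suppose that, for some $\tau\in(0,T]$, we have $e>0$ on $[0,\tau)$, $\phi=py$ on $[\tau,T)$, and*
$$I=\int_0^\tau\frac{|\phi-py|}{\sqrt e}\,dt<\infty .$$
*Then the rule $P=\int_0^\cdot p\,dY$ and the strategy*
$$dX_t=\Big(\frac{p_t}{\Sigma_t}D_t+\mathbf 1_{t<\tau}\frac{\phi_t-p_ty_t}{e_t}\big(\Xi-\Pi_t(\phi)\big)\Big)dt\tag{4.4}$$
*form an inconspicuous equilibrium with profile $\phi$ and $\mathrm{Vol}\le I+\int p\,\Sigma^{-1/2}dt$.*

*In particular, this applies with $\tau=T$ whenever $\inf e>0$. In that case $\mathrm{Vol}\le C(1+(\inf e)^{-1/2})$, where $C$ depends only on the parameters.*

*Proof.* Let $U_t=(\Xi-\int_0^t\phi\,dY,\ D_t)^\top$, $r=(\phi,h)^\top$, $q=(\phi,p)^\top$ and
$$\mathbf C_t=\begin{pmatrix}\sigma_\Xi^2-\int_0^t\phi^2&K_t\\K_t&\Sigma_t\end{pmatrix}.$$
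The rate in (4.4) has the form $\theta=\alpha^\top U$, and direct multiplication gives $\mathbf C\alpha=q$. On $[0,\tau)$, the linear equation $dU=-r\alpha^\top U\,dt-q\,dZ$ has a unique strong solution, and $(U,Y)$ is centered Gaussian.

We have $\mathrm{Cov}(U_0)=\mathbf C_0$ and $\mathbf C'=qq^\top-rq^\top-qr^\top$. Thus $\mathbf C$ solves the linear covariance equation, and $\mathrm{Cov}(U_t)=\mathbf C_t$. In particular, $\mathbb E[U\theta]=q$ and
$$\mathbb E[\theta_t^2]=\frac{p_t^2}{\Sigma_t}+\mathbf 1_{t<\tau}\frac{(\phi_t-p_ty_t)^2}{e_t}.$$

For fixed $u$, Itô's formula now shows that $t\mapsto\mathbb E[U_tY_{t\wedge u}]$ solves $f'=-r\alpha^\top f$ with $f_0=0$. So it vanishes, and $U_t$ is independent of $\mathcal F_t^Y$. Consequently $\mathbb E[\theta_t|\mathcal F_t^Y]=0$, and $Y$ is a Brownian motion by Lévy's theorem.

Since $\int(\mathbb E\theta^2)^{1/2}dt<\infty$, the solution extends to $\tau$ almost surely and in mean square. The same argument then applies on $[\tau,T)$. Finally, $\mathbb E[D_T^2]=\Sigma_T=0$ and $\mathbb E[\Xi Y_t]=\int_0^t\phi$, so Proposition 4.2 applies. The last assertion follows from $\|\phi\|\le\sigma_\Xi$ and $|y|\le\sigma_\Xi\Sigma^{-1/2}$. ∎

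## 5. The variational problem

We solve the problem by exhibiting a multiplier $w$ for the running constraint.

**Definition 5.1.** Let $\phi\in L^2$ and $w>0$ be continuous and piecewise smooth on $[0,T)$, with $c=(1+w\phi)/h$ bounded. The pair $(\phi,w)$ is an *extremal* if $[0,T)$ splits into finitely many intervals of the following kinds:

- *free arcs*, on which $w$ and $c$ are constant;
- *$\pm$ arcs*, inside which $\phi=\ell^\pm y$, $\pm y>0$, $c'=w'y$ and $w'<0$.

It is *feasible* if $\mathcal Q_t(\phi)\le\|\phi\|^2$ for all $t$, with equality on the $\pm$ arcs.

These properties and the number $k(\phi)$ are unchanged when $\phi$ is multiplied, and $w$ divided, by the same positive constant.

**Lemma 5.2.** *Let $(\phi^*,w)$ be a feasible extremal with $\|\phi^*\|=\sigma_\Xi$. Let $\mu$ be the measure on $(0,T]$ with $\mu((t,T])=w_t$. If $\phi\in L^2$ and $K_0(\phi)=K_0(\phi^*)$, then*
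$$\int(\phi-\phi^*)\,dt=\frac12\int\big(\sigma_\Xi^2-\mathcal Q_t(\phi)+\mathcal Q_t(\phi-\phi^*)\big)\,\mu(dt).\tag{5.1}$$

*Proof.* Let $f=\phi-\phi^*$, and write $\mathcal Q_t(\cdot,\cdot)$ for the bilinear form. Since $\mathcal Q_t(\phi^*)=\sigma_\Xi^2$ for $\mu$-a.e. $t$, the right side of (5.1) equals $-\int\mathcal Q_t(\phi^*,f)\,\mu(dt)$. By Fubini's theorem and $c'=w'y(\phi^*)$,
$$\int\mathcal Q_t(\phi^*,f)\,\mu(dt)=\int w\phi^*f\,dt-\int c'K(f)\,dt=\int(w\phi^*-ch)f\,dt=-\int f\,dt .$$
The integration by parts uses $K_0(f)=K_T(f)=0$ and the boundedness of $c$. ∎

To construct extremals, set
$$F^\pm=\frac{\Sigma\phi}{\ell^\pm}-K,\qquad z^\pm=1\pm\kappa c,\qquad B^\pm=\frac h{\ell^\pm}-\frac{\gamma p^2\Sigma}{(\ell^\pm)^3}.$$
By (3.2), $\mathcal Q'=\ell^+\ell^-\Sigma^{-2}F^+F^-$. For any differentiable $\phi,w,c$ with $w\phi=ch-1$, and for either sign, differentiation gives
$$(wF)'=\ell\,(zB-1)-\frac\Sigma\ell z'+\Sigma\,(c'-w'y).$$
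Hence, on a free arc,
$$w\,(F^\pm)'=\ell^\pm(z^\pm B^\pm-1).\tag{5.2}$$
On an interval where $F^\pm=0$ and $\pm y>0$, the condition $c'=w'y$ is equivalent to
$$(z^\pm)'=\frac{(\ell^\pm)^2}{\Sigma}(z^\pm B^\pm-1).\tag{5.3}$$
In that case $(z^\pm)'=\kappa|y|w'$, so $w'<0$ exactly when $z^\pm B^\pm<1$.

**Lemma 5.3.** *Set $\hat t^-=T$. There is $\hat t^+\in[0,T]$, equal to $T$ if and only if $\kappa\le\Lambda$, with the following properties.*

1. *$(B^+)'<0$ on $(\hat t^+,T)$. For either sign, $(B^\pm)'>0$ at every $t<\hat t^\pm$ where $B^\pm\ge0$.*
2. *Let $t_1<\hat t^\pm$. Let $z$ be continuous on $[0,t_1]$ and, piecewise, either constant or a solution of (5.3). If $z>0$ and $zB^\pm\le1$ at $t_1$, then $zB^\pm<1$ on $[0,t_1)$.*

*Proof.* Use the decreasing function $p$ as the variable, so that $d(\gamma\Sigma)/dp=\ell^+/p$. Then
$$\frac{dB^-}{dp}=-\frac{2\kappa+pB^-}{p^2},\qquad \frac{dB^+}{dp}=-\frac{n}{(\ell^+)^4},\qquad n=(p-\kappa)(\ell^+)^2+\gamma\Sigma p(4\kappa-p).$$
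The claim for $B^-$ follows. For $B^+$ and $t<T$ there are three cases.

- If $\kappa\le p\le4\kappa$, then $n>0$.
- If $p>4\kappa$ and $B^+\ge0$, then $\gamma\Sigma p^2\le h(\ell^+)^2$, so $n\ge2\kappa(\ell^+)^3/p>0$.
- If $p<\kappa$, then $n$ has the sign of $\gamma\Sigma-\frac{\kappa-p}{4\kappa-p}\cdot\frac{(\ell^+)^2}p$. This expression increases strictly with $p$ and is negative at $p=\Lambda$.

This proves part 1.

For part 2, at a point where $z>0$ and $zB=1$ we have $z'=0$ and $B>0$, hence $(zB)'>0$. So $zB<1$ just before $t_1$. Suppose that $t_0<t_1$ is the last earlier time at which $zB=1$. Then $z$ is nonincreasing on $[t_0,t_1]$, so $z_{t_0}>0$. This gives $zB>1$ just after $t_0$, a contradiction. ∎

**Proposition 5.4.** *Every number in $(-\sqrt{\Sigma_0},\sqrt{\Sigma_0})$ is the value $k(\phi)$ of a feasible extremal with at most four arcs. Moreover:*

1. *For negative values, one can take $\phi=\phi^{-,\tau}$ with $\tau>0$, and then $F^->0$ on $[0,\tau)$ and $F^+>0$ on $[0,\tau]$. If $\kappa\le\Lambda$, the same holds for all values below $\sigma_*$.*
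2. *If $\kappa\le\Lambda$, the value $\sigma_*$ is given by $\phi=p-\Lambda$, and larger values by $\phi^{+,\tau}$ with $\tau>0$.*

*Proof.* *Step 1: Two families of extremals.* Take the sign $-$, or the sign $+$ if $\kappa\le\Lambda$. Let $\phi=\phi^{\pm,\tau}$.

On $[\tau,T)$, the function $\phi/\ell$ is bounded for the sign $+$. For the sign $-$ it is $O(\Sigma^{-\kappa/(\Lambda+2\kappa)})$, because $\kappa\ell^-/\Sigma=-(\kappa/\ell^+)\Sigma'/\Sigma$. In both cases $\phi\in L^2$ and $\Sigma\phi/\ell\to0$ at $T$. Since $(\Sigma\phi/\ell)'=-h\phi$, we get $\phi=\ell y$ and $\pm y>0$ on $[\tau,T)$.

Set $c_t=c^\pm_{t\vee\tau}$, with $w=1$ on $[0,\tau]$ and $w=(ch-1)/\phi>0$ afterwards. The function $z=1\pm\kappa c^\pm=\ell(1/h+\pi)$ is positive. It solves (5.3) on $[0,T)$, because $\pi'=h\ell\pi/\Sigma-\gamma p^2/h^2$. Also $zB\to1$ at $T$.

Suppose that $zB\ge1$ at some time before $T$. By Lemma 5.3(2), $zB>1$ afterwards. Then $z$ and $B$ are both positive and increasing from that time on, which contradicts $zB\to1$. Hence $zB<1$, and $(\phi,w)$ is an extremal.

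Lemma 5.3(2), (5.2) and $F^\pm_\tau=0$ give
$$F^\pm>0\quad\text{on }[0,\tau).\tag{5.4}$$

The map $\tau\mapsto\phi^{\pm,\tau}$ is continuous in $L^2$. For $\tau=0$, $\mathcal Q$ is constant, so $k=\pm\sqrt{\Sigma_0}$. As $\tau\to T$, we have $c^\pm_\tau\to1/h_T$ and $\int_\tau^T\phi^2=\Sigma_\tau y_\tau^2\to0$. Both families thus converge in $L^2$ to $\phi^T=h/h_T-1$, and $k(\phi^T)=\sigma_*$.

*Step 2: Feasibility.* If $\phi>0$ at some time of the initial free arc, then $c>0$, and $\phi>0$ at all earlier times since $h$ decreases. For $\phi^{+,\tau}$, this gives $F^->F^+>0$ on $[0,\tau)$. So $\mathcal Q$ increases there, and the extremal is feasible.

Now consider $\phi^{-,\tau}$. By (5.4) and $\ell^+F^+=\ell^-F^--2\kappa K$, we have $F^+>0$ at $\tau$ and at every earlier time where $K\le0$. If instead $K_t>0$ for some $t<\tau$, then $\phi_t>0$ by (5.4), and therefore
$$c>0\quad\text{and}\quad K>0\ \text{ on }[0,t].\tag{5.5}$$
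Consequently, if $K_0\le0$, then $F^+>0$ on $[0,\tau]$ and the extremal is feasible.

Suppose that $K_0>0$ and $\kappa\le\Lambda$. On the free arc, $0<c<1/h_\tau<1/h_T$, so $0<z^+<1/B_T^+$. Lemma 5.3(1) gives $B^+\le B^+_T$. By (5.2), $F^+$ decreases on $[0,\tau]$, so it is again positive there and the extremal is feasible.

For $\kappa\le\Lambda$, both families are therefore feasible, and so is their limit $\phi^T$. The intermediate value theorem completes the proof in this case.

*Step 3: The case $\kappa>\Lambda$.* For $\phi^T$ we have $F^\pm_T=0$ and $z^\pm=1/B_T^\pm$. By (5.2) and Lemma 5.3(1), $F^+<0<F^-$ just before $T$. So $\phi^T$ is not feasible, and neither is $\phi^{-,\tau}$ for $\tau$ near $T$.

Let $\tau^*$ be the infimum of the $\tau$ for which $\phi^{-,\tau}$ is not feasible. By Step 2, $0<\tau^*<T$. By continuity, $\phi=\phi^{-,\tau^*}$ is feasible.

There is $\eta>0$ such that, for all $\tau$ near $\tau^*$, we have $K(\phi^{-,\tau})<0$ on $[\tau^*-\eta,T)$. Then $\mathcal Q(\phi^{-,\tau})$ is nondecreasing on that interval, so the constraint can only be violated before $\tau^*-\eta$. Passing to the limit along infeasible $\tau\downarrow\tau^*$, we find $t_1\le\tau^*-\eta$ with $\mathcal Q_{t_1}(\phi)=\|\phi\|^2$.

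Since $\mathcal Q(\phi)$ increases strictly just before $\tau^*$, there is $t_2\in(t_1,\tau^*)$ with $F^+_{t_2}<0$. Then $K_{t_2}>0$, so (5.5) holds on $[0,t_2]$. In particular $k(\phi)>0$, and all negative values are taken for $\tau<\tau^*$. If $t_1=0$, then $k(\phi)=\sqrt{\Sigma_0}$ and we are done.

Otherwise $t_1$ is an interior maximum of $\mathcal Q$. So $F^+=0$ and $(F^+)'\le0$ at $t_1$, and the latter means $z^+B^+_{t_1}\le1$. Since $F^+_{t_2}<0<F^+_{\tau^*}$, we have $z^+B^+>1$ at some later time. Thus $B^+$ is not decreasing on $[t_1,T]$, and $t_1<\hat t^+$.

For $t_0\in[0,t_1]$, keep $(\phi,w)$ on $[t_1,T)$. Continue it backwards to $t_0$ by solving $\phi=\ell^+y$ and (5.3), and then by a free arc on $[0,t_0]$. By Lemma 5.3(2), $z^+B^+<1$ on $[0,t_1)$. Hence $w'<0$ on $(t_0,t_1)$, and $F^->F^+>0$ on $[0,t_0)$ as in Step 2. The derivative of $\mathcal Q$ on $[t_1,T)$ is unchanged, so this is a feasible extremal. As $t_0$ decreases from $t_1$ to $0$, its value of $k$ moves continuously from $k(\phi^{-,\tau^*})$ to $\sqrt{\Sigma_0}$. ∎

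## 6. Proofs

### 6.1. Proof of Lemma 3.1

By (3.1), $\sigma_\Xi<\sqrt{\Sigma_0}$. Take the extremal $\phi^*$ of Proposition 5.4 with $k=\sigma_\Xi$, scaled to have norm $\sigma_\Xi$. It belongs to $\mathcal C$, and (5.1) shows that it is a minimizer.

Any other minimizer $\phi$ satisfies $\mathcal Q_t(\phi-\phi^*)=0$ for $\mu$-a.e. $t$. Since $T$ lies in the support of $\mu$, we get $\phi=\phi^*$. For the maximizer, apply the same argument to $-\phi$ with $k=-\sigma_\Xi$. ∎

### 6.2. Proof of Theorem 3.2

(1): This follows from Proposition 4.2. By integration by parts, the expected cost of the noise traders is $\mathbb E[\int P\,dZ+\langle P,Z\rangle_T-Z_TV_f]=\int p\,dt$.

(2) and (3): Proposition 4.3 gives $\underline L\le L\le\overline L$.

Let $\phi^1$ be the multiple of $\phi^{-,0}$ with $K_0=\sigma_\Xi^2$. Then $\mathcal Q_t(\phi^1)=\sigma_\Xi^4/\Sigma_0<\sigma_\Xi^2$ for all $t$. By (5.1), $\underline L<\int(\phi^1-p)\,dt<\overline L$.

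For $\eta\in(0,1]$, consider $(1-\eta)\underline\phi+\eta\phi^1$ and $(1-\eta)\overline\phi+\eta\phi^1$. By convexity of $\mathcal Q_t$, both have $\inf e\ge\eta(\sigma_\Xi^2-\sigma_\Xi^4/\Sigma_0)$. By Proposition 4.4 they are profiles of equilibria with
$$\mathrm{Vol}\le C\eta^{-1/2}.\tag{6.1}$$
So every loss in $(\underline L,\overline L)$ occurs.

Now let $\phi=\overline\phi$, or let $\phi=\underline\phi$ under the assumptions of (3). By Proposition 5.4(1), $e$ decreases strictly to $0$ on $[0,\tau]$, and $\phi=py$ afterwards. Also, $|\phi-\ell^+y|$ is bounded away from zero on $[0,\tau]$. By (3.2),
$$I\le C\int_0^\tau\frac{|e'|}{\sqrt e}\,dt<\infty.$$
Proposition 4.4 shows that the corresponding endpoint is attained.

(4): As $\varepsilon\downarrow0$, $\kappa\to0$ while $\Lambda$ has a positive limit. At $\varepsilon=0$, the strict Cauchy–Schwarz inequality gives $\sigma_*<\|p\|=\sigma_\Xi$. So the assumptions hold for small $\varepsilon$.

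The upper bound follows from (6.1), since the profile $(1-\eta)\underline\phi+\eta\phi^1$ has $L-\underline L$ proportional to $\eta$.

For the lower bound, fix an interval $[t_0,t_1]$ in the interior of the $+$ arc of $\underline\phi$. On it, $-w'$ and $y=y(\underline\phi)$ are bounded below by positive constants. Take any inconspicuous equilibrium with a linear rule, and set
$$R_t=\Xi-\Pi_t(\underline\phi),\qquad r^2=\frac1{t_1-t_0}\int_{t_0}^{t_1}\mathbb E[R_t^2]\,dt.$$
By (4.3) and (5.1), $r^2\le C(L-\underline L)$. Since $\underline\phi=(h+\kappa)y$ on this interval,
$$dR=-\kappa y\,(dX+2\,dZ)-y'D\,dt .$$
Thus $R$ has nonzero quadratic variation. This gives $r>0$ and $L>\underline L$.

Apply Itô's formula to $\varphi(R)$, where $\varphi(x)=\sqrt{x^2+r^2}$. We have $|\varphi'|\le1$, $\mathbb E|R_t|\le2\sigma_\Xi$ and $\mathbb E[D_t^2]=\Sigma_t$, so
$$\int_{t_0}^{t_1}\mathbb E[\varphi''(R_t)]\,dt\le C(1+\mathrm{Vol}).$$
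The function $\varphi''(x)=r^2(x^2+r^2)^{-3/2}$ is convex in $x^2$. By Jensen's inequality, the left side is at least $(t_1-t_0)2^{-3/2}/r$. Therefore $L-\underline L\ge C^{-1}(1+\mathrm{Vol})^{-2}$. ∎

### 6.3. Proof of Theorem 3.4

In this proof, $\Lambda,p,\Sigma,K,y,\mathcal Q$ denote the objects defined for $\varepsilon=0$. We then have $a=\gamma\Lambda T$ and
$$\sigma_\Xi^2=\frac{\Lambda^2T}{1-a},\qquad \gamma\int p\,dt=-\log(1-a),\qquad g_t=\frac{p_t}{\Sigma_t}\int_t^Tp\,du-1.\tag{6.2}$$

Take any sequence $\varepsilon\downarrow0$ and an inconspicuous equilibrium for each term. We omit the index and pass to subsequences freely. Steps 1–4 prove that
$$\Xi-\int p\,dY\to0\quad\text{in }L^2(\mathbb P).\tag{6.3}$$

The prices $P_t=\mathbb E[S-\kappa(Y_T-Z_T)|\mathcal F_t^Y]$ are sub-Gaussian, uniformly in $\varepsilon$. Define the following functionals of $Y$:
$$\chi=Y_T+\gamma\int P\,dt,\qquad \Gamma=\int P\,dY+\frac\gamma2\int P^2dt,$$
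$$\Psi(\xi)=\xi\chi-\Gamma-\frac\gamma2\xi^2T=\int(\xi-P)\,dY-\frac\gamma2\int(\xi-P)^2dt .$$
Let $M=\mathcal E(\gamma\int_0^\cdot(S-P)\,dZ)_T$. By Lemma 4.1, $M$ and, for each $\xi$, $e^{\gamma\Psi(\xi)}$ have mean one and are uniformly integrable along the sequence.

The equilibrium value $J$ is nonnegative, since not trading is admissible. From $e^{-\gamma W}=Me^{-\gamma\Psi(S)}e^{\gamma\kappa X_T^2/2}$ we obtain
$$\mathbb E\big[Me^{\gamma(J-\Psi(S))}\big]\le1.\tag{6.4}$$

**Step 1: Deviations that reweight the order flow.** Fix $\delta\in(0,1)$ and a continuous $f:\mathbb R^2\to[\delta,1]$. We claim that
$$e^{-\gamma J}\le\frac{\mathbb E[f(\chi,\Gamma)]}{\mathbb E[f(\chi,\Gamma)e^{\gamma\Psi(\xi)}]}\bigg|_{\xi=S}+o(1),\tag{6.5}$$
where the error is uniform for bounded $S$.

Let $\omega$ be the canonical process under the Wiener measure $\mathbb W$. Regard $P,\chi,\Gamma$ as functionals of $\omega$, and set $\omega^\xi=\omega-\gamma\int_0^\cdot(\xi-P)\,dt$.

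For a bounded simple predictable $\theta$, the equation $dY=\theta(Y)dt+dZ$ has a strong solution, which is independent of $\mathcal F_0$. Its law has a square integrable density with respect to $\mathbb W$. So its price is sub-Gaussian and the strategy is admissible. Optimality and Girsanov's theorem give
$$e^{-\gamma J}\le\mathbb E^{\mathbb W}\Big[\mathcal E\Big(\int_0^\cdot\theta\,d\omega^\xi\Big)_T\,e^{\frac{\gamma\kappa}2(\int\theta\,dt)^2}\Big]\bigg|_{\xi=S}.\tag{6.6}$$

Fix $n$. Over predictable $\theta$ with $\int\theta^2dt\le n$, the integrands in (6.6) are bounded in $L^2(\mathbb W)$, because $\|\xi-P\|$ has all exponential moments. So, for each $\xi$, the expectation is continuous in $\theta\in L^2(\mathbb W\otimes dt)$ on this set. A countable family of bounded simple processes is dense in the set. Hence, almost surely, (6.6) holds simultaneously for all predictable $\theta$ with $\int\theta^2dt$ bounded.

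Now fix $\xi$. Under $\mathbb W^\xi=e^{\gamma\Psi(\xi)}\cdot\mathbb W$, the process $\omega^\xi$ is a Brownian motion with the predictable representation property. Let $\rho$ be the $\mathbb W^\xi$-martingale with terminal value $f(\chi,\Gamma)/\mathbb E^{\mathbb W^\xi}[f(\chi,\Gamma)]$. It takes values in $[\delta,1/\delta]$, so
$$\rho=\mathcal E\Big(\int_0^\cdot\theta\,d\omega^\xi\Big)\quad\text{with}\quad \mathbb E^{\mathbb W^\xi}\int\theta^2dt\le2\log(1/\delta).$$

Let $\tau$ be the first time at which $\int_0^t\theta^2du=\kappa^{-1/2}$, or $T$ if there is none. For $\theta\mathbf 1_{[0,\tau]}$, the expectation in (6.6) is at most
$$e^{\gamma T\sqrt\kappa/2}\big(\mathbb E^{\mathbb W}[\rho_T]+\delta^{-1}\mathbb W(\tau<T)\big).$$
For every $A>0$,
$$\mathbb W(\tau<T)\le2e^{\gamma A}\sqrt\kappa\,\log(1/\delta)+\mathbb W(\Psi(\xi)<-A).$$
Since $\Psi(\xi)$ is bounded in $L^1(\mathbb W)$ for bounded $\xi$, this proves (6.5).

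**Step 2: Passage to the limit.** The vectors $(S,\chi,\Gamma,\log M,J)$ are tight in $\mathbb R^4\times[0,\infty]$. We mark a limit in law with bars. By uniform integrability, $\mathbb E\bar M=1$ and $\mathbb E[e^{\gamma\bar\Psi(\xi)}]=1$ for all $\xi$. By Skorokhod's representation and Fatou's lemma, (6.4) and (6.5) hold in the limit, the latter without the error term.

Let $\mathcal K$ be the support of the law of $(\bar\chi,\bar\Gamma)$, and set
$$\Phi(\xi)=\sup_{(x_1,x_2)\in\mathcal K}(\xi x_1-x_2)-\frac\gamma2\xi^2T .$$
In (6.5), take $f=\max(f_0,\delta)$, where $f_0$ is a bump function on a rational ball meeting $\mathcal K$. Let $\delta\downarrow0$ and then shrink the ball. This gives
$$\bar J\ge\Phi(\bar S)\ge\bar\Psi(\bar S)\quad\text{a.s.}$$
Since $\bar M>0$ has mean one, (6.4) forces equality throughout. The variables $\Psi(S)$ are bounded in $L^2(\mathbb P)$, so
$$\mathbb E[\Psi(S)]\to\mathbb E[\Phi(\bar S)].\tag{6.7}$$

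**Step 3: A lower bound on the value.** The identities $\mathbb E[e^{\gamma\bar\Psi(\xi)}]=1$ say that $e^{-\gamma\bar\Gamma}\cdot\mathbb P$ is a probability under which $\bar\chi\sim\mathcal N(0,T)$.

Let $r$ be the density of $\mathcal N(0,T/(1-a))$ with respect to $\mathcal N(0,T)$, and let $\mathbb P'=r(\bar\chi)e^{-\gamma\bar\Gamma}\cdot\mathbb P$. Under $\mathbb P'$, the variable $\Lambda\bar\chi$ has the law $\mathcal N(0,\sigma_\Xi^2)$ of $\bar S$. Also $\mathbb E'[e^{\gamma\bar\Gamma}/r(\bar\chi)]=1$. Jensen's inequality and (6.2) give
$$\mathbb E'[\bar\Gamma]\le\frac1\gamma\mathbb E'[\log r(\bar\chi)]=\frac1{2\gamma}\Big(\frac a{1-a}+\log(1-a)\Big)=\frac{\sigma_\Xi^2}{2\Lambda}-\frac12\int p\,dt .$$
Therefore
$$\mathbb E[\Phi(\bar S)]\ge\mathbb E'[\bar\Psi(\Lambda\bar\chi)]\ge J_0:=\frac12\int p\,dt+\frac{\sigma_\Xi^2}{2\Lambda}-\frac\gamma2\sigma_\Xi^2T.\tag{6.8}$$

**Step 4: A matching upper bound.** By martingale representation, $\hat S_t=\mathbb E[S|\mathcal F^Y_t]=\int_0^t\lambda\,dY$ for a predictable process $\lambda$. Using $\mathbb E[(S-P_t)^2]\ge\mathbb E[(S-\hat S_t)^2]$ and $\gamma(T-t)=1/\Lambda-1/p_t$, we get
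$$\begin{aligned}\mathbb E[\Psi(S)]&\le\mathbb E\int\Big(\lambda+\frac\gamma2(T-t)\lambda^2\Big)dt-\frac\gamma2T\,\mathbb E[S^2]\\&=J_0+o(1)-\mathbb E\int\frac{(\lambda-p)^2}{2p}\,dt-\frac{\mathbb E[(S-\hat S_T)^2]}{2\Lambda}.\end{aligned}$$
By (6.7) and (6.8), the last two terms tend to zero. This proves (6.3).

**Step 5: The bounds on the loss.** Let $N_t=Z_t-\beta$. Define $\psi^\varepsilon\in L^2$ by $\mathbb E[N_T\int f\,dY]=\langle\psi^\varepsilon,f\rangle$ for all $f\in L^2$. These functions are bounded in $L^2$; let $\psi$ be a weak limit. By (2.1), $L/\kappa\to T-\int\psi\,dt$. By (6.3), $K_0(\psi)=\mathbb E[N_T\Xi]=0$.

For $t<T$, the variable
$$H=\int_0^t\psi\,dY+y_t(\psi)\Big(\Xi-\int_0^tp\,dY\Big)$$
is $\mathcal F_t$-measurable. By (6.3), both $\mathbb E[H^2]$ and $\mathbb E[N_tH]=\mathbb E[N_TH]$ converge to $\mathcal Q_t(\psi)$. Cauchy–Schwarz gives $\mathcal Q_t(\psi)\le\sigma_\beta^2+t$.

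Write $y=y(\psi)$ and $v=py-\psi$. Then $y_0=0$ and $y'=pv/\Sigma$. From (3.2) and an integration by parts,
$$\int_0^tv^2du=\mathcal Q_t(\psi)\le\sigma_\beta^2+t,\qquad \int\psi\,dt=\int gv\,dt.\tag{6.9}$$

Let $v^*=\max(1,g/g_*)$ and $w=\min(g,g_*)$, so that $g=wv^*$. The function $v^*$ satisfies the inequality in (6.9), with equality on the support of the measure $-dw$. Since $w_T=0$, it follows that $\int wv^2\le\int w(v^*)^2=\Theta$. By Cauchy–Schwarz, $|\int gv\,dt|\le\Theta$. So every limit point of $L/\kappa$ lies in $[T-\Theta,T+\Theta]$.

**Step 6: Sharpness.** Fix $\eta\in(0,1)$ and set
$$v=\pm(1-\eta)v^*,\qquad y_t=\int_0^t\frac{pv}{\Sigma}\,du,\qquad \psi=py-v.$$
The function $y$ grows at most logarithmically at $T$, and $(\Sigma y)'=-p\psi$. Hence $\psi\in L^2$, $y=y(\psi)$ and $K_0(\psi)=0$. As in (6.9), $\mathcal Q_t(\psi)\le(1-\eta)(\sigma_\beta^2+t)$ and $\int\psi\,dt=\pm(1-\eta)\Theta$.

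We now mark the objects defined for $\varepsilon>0$ with a superscript. Let $\tilde\psi=\psi+o(1)h^\varepsilon$, with the coefficient chosen so that $\langle h^\varepsilon,\tilde\psi\rangle=\kappa(T+\sigma_\beta^2)$. Set $\phi=h^\varepsilon-\kappa\tilde\psi$. Then $K^\varepsilon_0(\phi)=\sigma_\Xi^2$, and expanding the squares gives
$$\frac{\sigma_\Xi^2-\mathcal Q_t^\varepsilon(\phi)}{\kappa^2}=\sigma_\beta^2+t-\int_0^t\tilde\psi^2du-\frac1{\Sigma^\varepsilon_t}\Big(\int_t^T(h^\varepsilon\tilde\psi-\kappa)\,du\Big)^2 .$$

We have $\Sigma^\varepsilon/\Sigma\to1$ uniformly and $h^\varepsilon\tilde\psi-\kappa\to p\psi$ in $L^2$. So the right side converges uniformly to $\sigma_\beta^2+t-\mathcal Q_t(\psi)\ge\eta\sigma_\beta^2$. For small $\varepsilon$, Proposition 4.4 gives an equilibrium with a linear rule and
$$L/\kappa=T-\int\tilde\psi\,dt\to T\mp(1-\eta)\Theta.$$
Letting $\eta\downarrow0$ completes the proof. ∎

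### 6.4. Proof of Proposition 3.6

In the notation of [CEN25], $\sigma_e=\|h\|$ and $k_t=vh_t/\sigma_e$. Multiply their covariance matrix by $\begin{pmatrix}0&1\\\kappa&1\end{pmatrix}$ on the left and by its transpose on the right. The result is the matrix $\mathbf C_t$ in the proof of Proposition 4.4, for the profile $\phi^\circ=\sigma_\Xi^2h/\|h\|^2$. In these coordinates, their strategy is (4.4). Since $\det\mathbf C_t=\Sigma_te_t$ and
$$\mathcal Q_t(h)=\|h\|^2+\kappa^2(T-t)+\frac{\kappa^4(T-t)^2}{\Sigma_t},$$
positive definiteness is equivalent to (3.3).

(1): We have $\int_t^Tp^2du=\Lambda p_t(T-t)$, so $x=(T-t)/\Sigma_t$ satisfies $x\le1/(\Lambda\ell^+)$. Therefore
$$\frac d{dt}\frac{(T-t)^2}{\Sigma_t}=x\,(xp\ell^+-2)\le\frac{(p/\Lambda-2)_+}{\Lambda p}\le\Big(\frac1\Lambda-\frac1p\Big)^2\le\gamma^2T^2 .$$
If $\gamma\kappa T\le1$, the left side of (3.3) is at most $t+\kappa^2T^2/\sigma_\Xi^2$. Hence $\inf e>0$. Propositions 4.3 and 4.4 give the equilibrium and the formula for $L^\circ$. By (5.1), $L^\circ$ lies strictly between the endpoints.

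(2): As $\sigma_\Xi\to\infty$, we have $p_t\to1/(\gamma t)$ for $t>0$, and
$$\Sigma_t\to\frac1{\gamma^2}\Big(\frac1t-\frac1T\Big)+\frac{2\kappa}\gamma\log\frac Tt .$$
The resulting limit of the left side of (3.3) is equivalent to $(\gamma\kappa T)^2t$ as $t\downarrow0$. Fix a small $t$ at which it exceeds $t$. For large $\sigma_\Xi$ and small $\sigma_\beta$, (3.3) then fails at this time. Since $e_0>0$, the determinant vanishes somewhere in $(0,t]$.

(3): We have $\overline L\le\sigma_\Xi\sqrt T-\int p\,dt$. By (3.1), $\int p\,dt$ has a positive limit as $\sigma_\Xi\downarrow0$. ∎
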